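\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Truthful Multi-Parameter Auctions with Online Supply:\\
Tight Bounds When the Seller May Cancel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devanur, Sivan and Syrgkanis showed that if heterogeneous items arrive online
and allocations are irrevocable, then no deterministic truthful and individually
rational auction for unit-demand bidders approximates welfare within a finite
factor. We determine how much of this impossibility remains if the seller may
cancel earlier allocations as new items arrive. A cancelled item is destroyed.
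With $n$ bidders, $m$ possible items and $\nu=\min\{n,m\}$, the optimal factor is
exactly $\nu$ for deterministic truthful mechanisms and
$\Theta(\log\nu/\log\log\nu)$ for randomized ones. The randomized upper bound is
a universally truthful posted-price mechanism that cancels an item only when its
holder trades it in. The matching lower bound holds even for Bayesian incentive
compatible mechanisms with i.i.d.\ bidders.
\end{abstract}

\section{Introduction}

This paper studies the online supply problem of Devanur, Sivan and
Syrgkanis~\cite{DSS}, with one extra power given to the seller.
\begin{quote}
There are $n$ unit-demand bidders, each with a private value for each of $m$
items. After the bids are in, the items arrive one by one, and the supply may
stop at any point. An item must be given to a bidder on arrival or be lost.
\emph{Whenever an item arrives, the seller may also cancel earlier allocations. A
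cancelled item is destroyed and can never be allocated again.} Payments are due at
the end. The goal is a truthful mechanism with high social welfare for every
supply.
\end{quote}
Without the italicized sentences this is the model of~\cite{DSS}. There, no
deterministic truthful and individually rational (IR) mechanism has a finite
approximation factor, already for $n=m=2$. The best randomized factor given
in~\cite{DSS} is the trivial one, $\nu=\min\{n,m\}$.

\paragraph{Relevance of the model}
Cancellation is useless to an algorithm designer, because a unit-demand bidder
ignores all but his best item anyway. The literature on edge-weighted online
matching with \emph{free disposal}~\cite{FKMMP,FHTZ} therefore treats two
descriptions as the same: the bidder keeps everything, or the algorithm maintains
a matching and discards an item when it rematches a bidder. In both, the greedy
algorithm is a $2$-approximation.

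With incentives the two descriptions differ, and \cite{DSS} covers only the
first. A bidder who keeps everything can collect an early item and a late item,
pay the price of the late one, and use the early one. This forces prices to rise
over time, which is a step in the impossibility proof. The second description
fits reservations, vouchers and upgrades, where the old item is surrendered.
Allowing the seller to cancel covers it, and leaves the algorithmic problem
unchanged.

\subsection{Our Contribution}

\paragraph{Some examples}
Two simple truthful mechanisms show what cancellation offers and what it costs.

\paragraph{Example 1: Single winner}
Keep only one item allocated, namely the one with the highest bid so far, and
give it to the bidder who made that bid. At the end, charge him the highest bid
of any other bidder on an item that arrived. This is a $\nu$-approximation. So
with two bidders and two items, cancellation lowers the factor from $\infty$ to
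$2$.

\paragraph{Example 2: Posted prices with trade-ins}
Offer each item at price $1/2$ to the bidders in a fixed order. A bidder who
accepts returns his previous item for a full refund. This can serve many bidders,
but one bidder can ruin it. If the first bidder values item $t$ at
$1+t\varepsilon$, he accepts every item, and all but the last are destroyed.

\medskip
An algorithm would refuse him these tiny upgrades. A truthful mechanism cannot
refuse an upgrade that is on his menu, and his menu cannot depend on his own bid.

\begin{quote}
{\bf Main Question.} What is the best approximation factor of a truthful
mechanism that may cancel? In particular, is it a constant, as it is without
incentives?
\end{quote}

We answer this for deterministic and for randomized mechanisms.
\begin{itemize}
\item The optimal deterministic factor is \emph{exactly} $\nu$. Nothing is better
in the worst case than serving a single bidder.
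\item There is a universally truthful and IR mechanism with factor
$O(\log\nu/\log\log\nu)$. It posts prices with trade-ins. It needs no prior and
no bound on the values, and it reads the bids for an item only when that item
arrives.
\item Every randomized mechanism has factor $\Omega(\log\nu/\log\log\nu)$. This
holds for truthfulness in expectation, and even for Bayesian incentive
compatibility with i.i.d.\ bidders from a known prior. (Each bidder's values are
correlated across items.)
\end{itemize}
The lower bounds also apply to mechanisms that never cancel. The upper bounds use
cancellation, so they do not settle the conjecture in~\cite{DSS} that
\emph{irrevocable} randomized mechanisms cannot beat $\nu$.

\paragraph{Technical takeaways}
All three results concern how many items a bidder uses up per unit of value that
he keeps. The upper bound rests on a random menu under which this waste is
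$O(\log\nu/\log\log\nu)$ for every valuation. The randomized lower bound shows
that, on average over a suitable prior, no truthful menu of lotteries wastes
less. That argument treats one bidder at a time. The bidders are linked only by
the fact that each item is handed out once, so no characterization of
multi-bidder mechanisms is needed.

\subsection{Related Work}

\paragraph{Closely related work}
Besides~\cite{DSS}, three papers on truthfulness with online supply are close to
ours.
\begin{enumerate}
\item Feldman, Fusco, Leonardi, Mauras and Reiffenh\"auser~\cite{FFLMR} study
bidders with a private set of desired items and \emph{one} private value for all
of them. Each bidder is matched at most once, irrevocably. They obtain the
deterministic factor $\nu$, and bounds of $\Omega(\log\nu/\log\log\nu)$ and
$O(\log\nu)$ under universal truthfulness. Under truthfulness in expectation
their lower bound is $2$. Our bounds look similar to theirs, but do not follow
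from them. Their superconstant lower bounds use a ``critical item'' property,
under which a bidder's reported value cannot change which item he gets. This
property fails once trade-ins are allowed. Our mechanism handles a different
value for every item, for which matching each bidder at most once is hopeless
even without incentives when values are revealed online.
\item Babaioff, Blumrosen and Roth~\cite{BBR} sell identical items with payments
fixed at allocation time. They obtain the deterministic factor $n$, and
randomized bounds of $\Omega(\log\log n)$ and $O(\log n)$.
\item Deng, Panigrahi and Zhang~\cite{DPZ} allow combinatorial valuations, but
require truthfulness only for myopic bidders.
\end{enumerate}
We know of no earlier bounds for the problem studied here, other than those
inherited from~\cite{DSS} and from online matching.

\paragraph{Other related work}
Without incentives, the factor $2$ for free disposal was beaten in~\cite{FHTZ};
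see~\cite{FH} for recent progress. Cancellations were studied in~\cite{BHK,CFMP}
in the opposite setting, where the supply is fixed and the bidders arrive online.

Our mechanism borrows two ideas. Perturbing the options at random so that the
best one seldom changes is the idea behind Follow the Perturbed Leader~\cite{KV}.
Locating prices by a coarse search on one random set of bidders and a fine search
on another, each over about $\sqrt{\log\nu}$ levels, is due to
Dobzinski~\cite{Dob}. Our analysis charges wasted items to the bidders'
utilities, which recalls the money-burning problem of Hartline and
Roughgarden~\cite{HR}. There, utility can fall short of welfare by a logarithmic
factor. We get below the logarithm by also counting the payment for the item that
a bidder keeps.

\section{Model and Main Results}

Bidder $i\in[n]$ has a type $v_i\in\R_+^m$. He values a set $S$ at
$v_i(S)=\max_{j\in S}v_{ij}$, with $v_i(\emptyset)=0$, and his utility is value
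minus payment. Items arrive in the known order $1,2,\dots$, and the \emph{supply}
$\tau\in[m]$ is the unknown number that arrive. We write $e_j$ for the $j$th unit
vector and $\one_J$ for the indicator vector of a set $J$.

A \emph{mechanism with cancellations} maps the bids and its own coins to sets
$S_i^t$, the items held by bidder $i$ after period $t$. For each $t$ these sets
are disjoint, and
\begin{equation}\label{eq:model}
S_i^0=\emptyset,\qquad S_i^t\subseteq S_i^{t-1}\cup\{t\}.
\end{equation}
The sets do not depend on $\tau$, so the seller acts in period $t$ without
knowing whether it is the last. If the supply is $\tau$, bidder $i$ gets
$S_i^\tau$ and makes a payment that may depend on $\tau$. By~\eqref{eq:model}, a
bidder who holds item $j$ has held it ever since period $j$. In particular,
\emph{each item is held by at most one bidder in the entire run}.

A deterministic mechanism is \emph{DSIC} if truthful bidding maximizes each
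bidder's utility for every supply and all bids of the others. It is \emph{IR} if
truthful bidders never have negative utility. A randomized mechanism is
\emph{universally truthful} if it is DSIC for every outcome of its coins, and
\emph{truthful in expectation} if the incentive inequalities hold in expectation
over the coins. Given a product prior, it is \emph{Bayesian incentive compatible}
(BIC) if they hold, for every supply and every true type in $\R_+^m$, in
expectation over the coins and the other bidders' types. Expected payments are
assumed finite. Each of these three notions implies the next.

Let $\OPT$ be the maximum weight of a matching between the bidders and the items
$1,\dots,\tau$. A mechanism has \emph{approximation factor} $H$ if
$\E[\sum_i v_i(S_i^\tau)]\ge\OPT/H$ for all types and all $\tau$.

\begin{theorem}[Deterministic mechanisms]\label{thm:det}
For all $n$ and $m$, the best approximation factor of a deterministic DSIC+IR
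mechanism with cancellations is exactly $\nu=\min\{n,m\}$. The lower bound does
not use IR.
\end{theorem}

\begin{theorem}[Main Theorem]\label{thm:main}
For all $n$ and $m$ with $\nu=\min\{n,m\}$ sufficiently large, the following
hold.
\begin{enumerate}
\item[(a)] There is a universally truthful and IR mechanism with cancellations
whose approximation factor is $O(\log\nu/\log\log\nu)$.
\item[(b)] There are a supply and a finitely supported distribution on types such
that, when the $n$ types are drawn from it independently, every BIC mechanism
with cancellations has expected welfare at most
$O(\log\log\nu/\log\nu)\cdot\E[\OPT]$ at that supply.
\end{enumerate}
Hence the optimal factor with cancellations is $\Theta(\log\nu/\log\log\nu)$,
both under universal truthfulness and under truthfulness in expectation.
\end{theorem}

We make no attempt to optimize the constants in Theorem~\ref{thm:main}.

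\subsection{Intuition, Insights and Proof Map}

In a deterministic mechanism with a finite factor, every bidder faces a finite
price for every new item. A bidder whose values run just above these prices takes
all the items in turn. If the last price is low, he destroys the earlier items
and ends with little value. A backward induction shows that, to beat $\nu$, no
price can be low, and then nobody buys (Section~\ref{sec:det}).

Random prices defeat such a bidder, because his values cannot track them. Suppose
each price gets an independent discount with an exponential tail. Whenever the
bidder trades in, his utility then rises in expectation by the scale of the
discount, and this gain pays for the item he has used up. To keep $\nu$ prices
positive, the scale must be about a $1/\log\nu$ fraction of the price. This
suggests a factor of $\log\nu$.

To do better, we let the noise have a range of $A=(\log\nu)^{\Theta(1)}$ on a
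multiplicative scale. Each trade-in then gains a $(\log A)/\log\nu$ fraction of
the current random surcharge. The surcharge may be tiny, but two further random
parameters let us charge such trade-ins to other menus, on which the bidder does
well (Section~\ref{sec:menu}). The cost is that a given item may be offered with
probability only $1/A^2$. In the full mechanism this loss is \emph{added} to the
loss from trade-ins, rather than multiplied by it (Section~\ref{sec:mech}).

For the lower bound, let $f(k,x)$ be the utility of a bidder who has value $x$ for
each of $2^k$ consecutive items. Consider a bidder whose value rises by one
whenever the time since his start doubles. We show that he takes an item from his
$k$th step, of height $x$, with probability at least $f(k,x)-f(k+1,x-1)$. These
differences add up to his consumption along the diagonal $(k+d,x+d)$, and they
telescope to a utility along the other diagonal $(k+j,x-j)$. Summing them both
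ways shows that serving one bidder uses up $\Omega(R)$ items on average, where
$R\log R\approx\log\nu$ (Section~\ref{sec:lb}).

\section{Proof of Main Results}

\subsection{Deterministic Mechanisms}\label{sec:det}

We start with a routine consequence of the taxation principle.

\begin{lemma}\label{lem:prices}
Consider a deterministic DSIC mechanism with cancellations that has a finite
approximation factor. Fix a bidder and the bids of the others. There are prices
$\pi_j^t\in[0,\infty]$, for $j\le t$, with the following properties, where $v$
is the bidder's bid.
\begin{enumerate}
\item If $v_j-\pi_j^t$ is positive and exceeds $v_k-\pi_k^t$ for every other
$k\le t$, then after period $t$ he holds item $j$ and his value is $v_j$.
\item If $v=ze_j$ with $z<\pi_j^t$, then he does not hold item $j$ after period
$t$.
\item $\pi_j^j<\infty$ and $\pi_j^t\ge\pi_j^j$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app}.

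\medskip
We use only the first $\nu$ bidders and items, and set all other bids to zero.
Call a bid profile \emph{$t$-admissible} if
\begin{itemize}
\item each bidder $s<t$ has $v_{ss}\ge1$, and $v_{sj}=0$ for all $j>s$;
\item each bidder $s\in\{t,\dots,\nu\}$ bids $e_s$.
\end{itemize}
A $t$-admissible profile is also $s$-admissible for every $s>t$.

\begin{lemma}\label{lem:induction}
Suppose a deterministic DSIC mechanism with cancellations has factor $H<\nu$.
Then for every $t\in[\nu]$ and every $t$-admissible profile, bidder $t$ does not
receive item $t$.
\end{lemma}
\begin{proof}
We use downward induction on $t$. Assume the statement for all $s$ with
$t<s\le\nu$, and suppose bidder $t$ receives item $t$ in some $t$-admissible
profile. Consider his prices from Lemma~\ref{lem:prices}. Part~2 gives
$\pi_t^t\le1$. Choose $\varepsilon>0$ with $(1+\nu\varepsilon)H<\nu$, and change
his bid to
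\[
v_j=\pi_j^j+j\varepsilon\quad(j<t),\qquad v_t=1+\nu\varepsilon,\qquad
v_j=0\quad(j>t).
\]
By part~3 these numbers are finite, and $v_k-\pi_k^j\le k\varepsilon$ whenever
$k<j\le t$. Also $v_j-\pi_j^j\ge j\varepsilon$ for all $j\le t$. So by part~1 he
receives each of the items $1,\dots,t$, and his value after period $t$ is
$1+\nu\varepsilon$. Now count the welfare at supply $\nu$.
\begin{enumerate}
\item Bidder $t$ has value at most $1+\nu\varepsilon$, since the later items are
worthless to him.
\item Each bidder $s<t$ has value $0$, since every item he wants went to bidder
$t$.
\item Each bidder $s>t$ has value $0$ by induction, since the new profile is
$s$-admissible.
\end{enumerate}
Matching each bidder $s$ to item $s$ gives $\OPT\ge\nu>(1+\nu\varepsilon)H$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The profile $(e_1,\dots,e_\nu)$ is $t$-admissible for every $t$. By
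Lemma~\ref{lem:induction}, a mechanism with factor $H<\nu$ would have welfare $0$
on it, which is impossible.

For the upper bound use Example~1, breaking ties first towards earlier items and
then towards lower-numbered bidders. When item $t$ arrives, the winning pair
either stays the same or moves to item $t$, so~\eqref{eq:model} holds. For each
supply, this is the VCG mechanism with Clarke payments over the allocations of at
most one item, so it is DSIC and IR. Its welfare is the largest single value for
an item that arrived, which is at least $\OPT/\nu$.
\end{proof}

\subsection{A Random Menu with Few Trade-ins}\label{sec:menu}

Set
\[
L=\log_2(12\nu),\qquad A=L^{1/8},\qquad B=\lceil\sqrt L\rceil,\qquad
D=\max\{2,\lceil\log_A\nu\rceil\}.
\]
Then $A^D\ge\nu$, $D=O(\log\nu/\log\log\nu)$ and $BA^2=O(\log^{3/4}\nu)$.

This subsection concerns one bidder, with type $v$. Some of the arriving items
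\emph{reach} him, and each such item $t$ comes with a \emph{reference price}
$q_t\ge0$. The bidder has the following independent \emph{menu coins}:
\begin{itemize}
\item $\rho\in[0,1]$, with density $2\rho$;
\item $\eta\in[0,A]$, with density $2\eta/A^2$;
\item for each item $t$, a variable $Z_t\in[0,1]$ with $\Pr[Z_t\le z]=z^D$.
\end{itemize}
Put $\sigma_t=\eta Z_t$. An item $t$ that reaches him is \emph{offered} if
$\sigma_t\le1$, and its price is then
\[
p_t=q_t(1+\rho+\rho\sigma_t)\in[q_t,3q_t].
\]
Let $u_0=0$. He \emph{takes} an offered item $t$ if $v_t-p_t>u_{t-1}$. In that
case his previous item is cancelled and $u_t=v_t-p_t$. In all other periods
$u_t=u_{t-1}$. He pays only for the item that he holds at the end. Let $W$ be his
value for that item, or $0$ if there is none.

We will twice use the following identity, which is a direct integration:
\begin{equation}\label{eq:memoryless}
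\E[\,z/Z_t\mid Z_t<z\,]=\frac{D}{D-1}\qquad(0<z\le1).
\end{equation}

\begin{lemma}\label{lem:menu}
Fix the type $v$, the items that reach the bidder, and their reference prices.
With expectations over the menu coins, the following hold.
\begin{enumerate}
\item If item $t$ reaches him, then $\E[W]\ge(v_t-3q_t)/A^2$.
\item For every fixed set $T$ of at most $\nu$ items that reach him,
\[
\sum_{t\in T}q_t\Pr[\text{he takes }t]\le64D\cdot\E[W].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
With probability $1/A^2$ we have $\eta\le1$. Item $t$ is then offered at a price
of at most $3q_t$. Since $W$ is at least the final utility, which is nonnegative,
part~1 follows.

For part~2, let $u(r)$ be the final utility when $\rho=r$. It is a function of $r$,
$\eta$ and $Z$:
\[
u(r)=\max\Big\{0,\ \max_{t\text{ offered}}\big(v_t-q_t-r\,q_t(1+\sigma_t)\big)\Big\}.
\]
The set of offered items does not depend on $r$. We compare both sides of the
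claim with
\[
I=\int_0^1\E[u(r)]\,dr.
\]

\emph{Step 1: $\E[W]\ge I/2$.}
Fix $\eta$ and $Z$. The function $u$ is continuous, piecewise linear and
nonincreasing. Consider a point $r\in(0,1)$ where it is differentiable. If
$u(r)>0$ and $t$ is the final item, then $-u'(r)=q_t(1+\sigma_t)\le2p_t$, so
$W=u(r)+p_t\ge(u(r)-u'(r))/2$. If $u(r)=0$, then $u'(r)=0$ and the same lower
bound holds. Integrating by parts,
\[
\E_\rho[W]\ge\int_0^1r\,(u(r)-u'(r))\,dr
=\int_0^1r\,u(r)\,dr-u(1)+\int_0^1u(r)\,dr\ge\frac12\int_0^1u(r)\,dr.
\]
The last step uses $\int_0^1r\,u(r)\,dr\ge u(1)/2$ and $u(1)\le\int_0^1u(r)\,dr$.

\emph{Step 2: each trade-in raises the utility.}
We claim that for $t\in T$,
\begin{equation}\label{eq:gain}
q_t\Pr[\text{he takes }t]\le(D-1)\,\E\Big[\frac{u_t-u_{t-1}}{\rho\,\sigma_t}\Big].
\end{equation}
We may assume $q_t>0$. Condition on all menu coins except $Z_t$, and let
$b=v_t-q_t(1+\rho)-u_{t-1}$. If $b\le0$, he does not take $t$. Otherwise let
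$z=\min\{1,\,1/\eta,\,b/(q_t\rho\eta)\}$. Up to a null event, he takes $t$
exactly when $Z_t<z$, and then
\[
\frac{u_t-u_{t-1}}{\rho\,\sigma_t}=\frac{b-q_t\rho\eta Z_t}{\rho\eta Z_t}
\ge q_t\Big(\frac{z}{Z_t}-1\Big).
\]
By~\eqref{eq:memoryless}, the right side has expectation $q_t/(D-1)$ given
$Z_t<z$. This proves~\eqref{eq:gain}.

\emph{Step 3: comparison with a cheaper menu.}
Fix $\rho=r$. For $y\ge0$ let
\[
h(y)=\max\{1/\sigma_t:\ t\in T\text{ is offered and }v_t-p_t>y\},
\]
with $h(y)=0$ if there is no such item. The intervals $[u_{t-1},u_t)$ are
disjoint, and for $t\in T$ we have $h(y)\ge1/\sigma_t$ on the $t$th interval. So
\begin{equation}\label{eq:layers}
\sum_{t\in T}\frac{u_t-u_{t-1}}{\sigma_t}\le\int_0^\infty h(y)\,dy.
\end{equation}
We claim that, over the choice of $\eta$ and $Z$,
\begin{equation}\label{eq:level}
\E[h(y)]\le8\Pr[u(r/2)>y].
\end{equation}
Let $T'=\{t\in T:v_t-q_t(1+r)>y\}$. This set does not depend on $\eta$ or $Z$,
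and it contains every item that counts towards $h(y)$. If it is empty, there is
nothing to prove. Otherwise put $Z^*=\min_{t\in T'}Z_t$ and $X=1/(AZ^*)$. Then
$h(y)\le\one[\eta Z^*\le1]/(\eta Z^*)$, and therefore
\[
\E_\eta[h(y)]\le\int_0^{\min\{A,1/Z^*\}}\frac{2\eta}{A^2}\cdot\frac{d\eta}{\eta Z^*}
=2X\min\{1,X\}.
\]
On the other hand, if $\eta Z^*\le1$, then the item $t\in T'$ attaining $Z^*$ is
offered. At $\rho=r/2$ its price is at most $q_t(1+r)$, so $u(r/2)>y$. Hence
\[
\Pr\nolimits_\eta[u(r/2)>y]\ge\Pr\nolimits_\eta[\eta Z^*\le1]=\min\{1,X\}^2.
\]
Where $X\le1$, the two bounds differ by a factor of $2$. So~\eqref{eq:level}
follows once we show that $\E[X\,\one[X>1]]\le4\Pr[X>1]$. Let
$\kappa=|T'|A^{-D}$, which is at most $1$ because $|T'|\le\nu\le A^D$.
By~\eqref{eq:memoryless} with $z=1/A$,
\[
\E[X\,\one[X>1]]\le\sum_{t\in T'}\E\Big[\frac{\one[Z_t<1/A]}{AZ_t}\Big]
=\frac{\kappa D}{D-1}\le2\kappa,
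\]
while $\Pr[X>1]=1-(1-A^{-D})^{|T'|}\ge1-e^{-\kappa}\ge\kappa/2$. This
proves~\eqref{eq:level}.

\emph{Step 4: summing up.}
By \eqref{eq:layers} and \eqref{eq:level}, the left side of~\eqref{eq:layers} has
expectation at most $8\,\E[u(r/2)]$ given $\rho=r$. With~\eqref{eq:gain} and
Step~1, this gives
\[
\sum_{t\in T}q_t\Pr[\text{he takes }t]
\le D\int_0^1\frac{8\,\E[u(r/2)]}{r}\,2r\,dr\le32D\,I\le64D\,\E[W].\qedhere
\]
\end{proof}

\subsection{The Mechanism}\label{sec:mech}

Before any item arrives, each bidder independently receives three things:
\begin{itemize}
\item a uniformly random \emph{role}, which is \emph{sample}, \emph{idle},
\emph{round 1} or \emph{round 2};
\item a uniformly random \emph{group} in $\{0,\dots,B\}$;
\item his own menu coins.
\end{itemize}
Within each round, the bidders are ordered by increasing group, with ties broken
by index. A fair coin declares one of the two rounds \emph{real}. The other round
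is only simulated from the bids. Bidders outside the real round get nothing and
pay nothing.

When item $t$ arrives, the mechanism does the following. Every bidder whom the
item reaches is treated as in Section~\ref{sec:menu}.
\begin{enumerate}
\item Let $\mu_t$ be the highest bid for $t$ by a sample bidder, or $0$ if there
is none.
\item \emph{Coarse search.} The item reaches the round-1 bidders in order, until
one of them takes it. Its reference price in group $g$ is $\mu_t2^{-gB}$.
\item \emph{Fine search.} Suppose it was taken in round~1 by a bidder in group
$h\ge1$. Then it also reaches the round-2 bidders in order, until one of them
takes it. Its reference price in group $g$ is $\mu_t2^{-(h-1)B-g}$.
\end{enumerate}
The item goes to the bidder who took it in the real round, if there is one.

\begin{lemma}\label{lem:truthful}
Fix all roles and groups. The items that reach a bidder, and their reference
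prices, depend neither on his bid nor on his menu coins. The mechanism is
universally truthful and IR.
\end{lemma}
\begin{proof}
A bidder can influence only the bidders behind him in his own round and, if he is
in round~1, the bidders of round~2. A sample bidder influences both rounds, but
no item reaches him. This gives the first statement.

Now fix all coins and the other bids. A bidder in the real round faces a fixed
list of offered items and prices. Any bid leaves him either with one of these
items at its price, or with nothing at no charge. The truthful bid gives him the
best of these options. Every other bidder has utility $0$ whatever he bids.
\end{proof}

Fix the types and the supply, with $\OPT>0$. Let $W_i$ be the final value of
bidder $i$ in his round, whether real or simulated, and let $W_i=0$ for sample
and idle bidders. Let $Q_t$ be the sum, over the two rounds, of the reference
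price at which item $t$ is taken. A round in which it is not taken contributes
$0$. The next lemma says that a valuable edge is either blocked at a comparable
price or has a fair chance of being offered cheaply.

\begin{lemma}\label{lem:edge}
If item $t$ arrives and $v_{it}\ge\OPT/(2\nu)$, then
\[
v_{it}\le192\,\E[Q_t]+32(B+1)A^2\,\E[W_i].
\]
\end{lemma}
\begin{proof}
Write $w=v_{it}$. Let $\omega$ consist of the roles, groups and menu coins of all
bidders other than $i$. Among those bidders, fix one with the highest value for
$t$, and call that value $\mu$. Say that $\omega$ is \emph{good} if this bidder is
in the sample, which has probability $1/4$.

Fix a good $\omega$. Whenever $i$ is not in the sample, $\mu_t=\mu$. We show that
at least one of the following holds.
\begin{enumerate}
\item[($\alpha$)] If $i$ is idle, then $Q_t\ge w/12$.
\item[($\beta$)] There are a round and a group such that, if $i$ is placed there,
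item $t$ reaches him with reference price at most $w/6$.
\end{enumerate}
Let $\ell\ge0$ be the least integer with $\mu2^{-\ell}\le w/6$. Since
$\mu\le\OPT\le2\nu w$, we have $\ell\le\lceil L\rceil\le B^2$.

Suppose $\ell=0$, and place $i$ in group $0$ of round~1. Any offer of $t$ to a
bidder ahead of him has price at least $\mu$, so it is refused. Thus ($\beta$)
holds.

Now suppose $\ell\ge1$, so that $\mu2^{-\ell}>w/12$. Write $\ell=(h-1)B+g$ with
$h,g\in\{1,\dots,B\}$. Consider the run in which $i$ is idle. Moving $i$ into a
round does not affect the bidders ahead of him in that round, and moving him into
round~2 does not affect round~1. There are four cases.
\begin{enumerate}
\item No round-1 bidder in a group $\le h$ takes $t$. Then ($\beta$) holds for
group $h$ of round~1, because $hB\ge\ell$.
\item A round-1 bidder in a group $<h$ takes $t$. Then ($\alpha$) holds, because
$(h-1)B\le\ell$.
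\item A round-1 bidder in group $h$ takes $t$, and so does a round-2 bidder in a
group $\le g$. The latter has reference price at least $\mu2^{-\ell}$, so
($\alpha$) holds.
\item A round-1 bidder in group $h$ takes $t$, and no round-2 bidder in a group
$\le g$ does. Then ($\beta$) holds for group $g$ of round~2.
\end{enumerate}
Under ($\alpha$) we have $\E[Q_t\mid\omega]\ge w/48$. Under ($\beta$), bidder $i$
gets the required place with probability $1/(4(B+1))$, so part~1 of
Lemma~\ref{lem:menu} gives $\E[W_i\mid\omega]\ge w/(8(B+1)A^2)$. For every good
$\omega$ we therefore have
\[
w\le48\,\E[Q_t\mid\omega]+8(B+1)A^2\,\E[W_i\mid\omega].
\]
The right side is always nonnegative, so averaging over $\omega$ proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take an optimal matching and delete its edges of weight below $\OPT/(2\nu)$. The
remaining edges have total weight at least $\OPT/2$. Let $T$ be the set of their
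items, so $|T|\le\nu$.

For each bidder, condition on all roles and groups and on the menu coins of the
others. By Lemma~\ref{lem:truthful}, we may apply part~2 of Lemma~\ref{lem:menu}
to the items of $T$ that reach him. Summing over the bidders gives
\[
\sum_{t\in T}\E[Q_t]\le64D\sum_i\E[W_i].
\]
Now sum Lemma~\ref{lem:edge} over the remaining edges:
\[
\OPT/2\le\big(192\cdot64D+32(B+1)A^2\big)\sum_i\E[W_i].
\]
The coin that picks the real round is independent of the $W_i$, so the expected
welfare is $\frac12\sum_i\E[W_i]$. The approximation factor is thus
$O(D+BA^2)=O(\log\nu/\log\log\nu)$.
\end{proof}

\subsection{The Matching Lower Bound}\label{sec:lb}

Let $\ell$ be the largest integer with $15\ell2^\ell\le\log_2\nu$, and set
\[
R=2^\ell,\qquad\lambda=2^{-1/R},\qquad K_0=5R\ell,\qquad K=K_0+3R,\qquad
N=R^52^{K+1}.
\]
For large $\nu$ we have $\ell\ge1$ and $R=\Omega(\log\nu/\log\log\nu)$. Also
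$K\le8R\ell$ and $8R^4N=2^{K+9\ell+4}\le\nu$. Since $1-2^{-y}\ge y/2$ on $[0,1]$,
\begin{equation}\label{eq:geom}
\sum_{j\ge0}\lambda^j\le2R.
\end{equation}
Welfare will be measured at supply $N$.

\paragraph{Staircase types}
For $\tau\in[N]$ and $k\ge0$, let $J(\tau,k)=\{j\ge1:\tau-2^k<j\le\tau\}$. A
\emph{staircase} is a triple of integers $\theta=(\tau,k,x)$ with $\tau\in[N]$,
$k\ge0$, $x\ge1$ and $k+x\le K$. Its \emph{origin} is $t_0=\tau-2^{k+1}+1$, which
may be negative. We identify $\theta$ with the type that gives item $j\in[m]$ the
value
\[
v_j=\begin{cases}
\max\{0,\ x-k+\lfloor\log_2(j-t_0)\rfloor\}&\text{if }t_0<j\le\tau,\\
0&\text{otherwise.}
\end{cases}
\]
For example, $k=2$ and $x=5$ give the values $3,4,4,5,5,5,5$, ending at item
$\tau$. In general, the value is $x$ on the \emph{top step} $J(\tau,k)$, at most
$x-1$ on the rest of $J(\tau,k+1)$, and $0$ elsewhere.

The \emph{$d$th extension} of $\theta$, for $d\ge0$, is
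\[
\theta^{+d}=\big(\tau+2^{k+1}(2^d-1),\ k+d,\ x+d\big),
\]
whenever this is a staircase. It has the same origin and the same value of $x-k$
as $\theta$. So it agrees with $\theta$ on the items $1,\dots,\tau$, and the top
steps of $\theta,\theta^{+1},\theta^{+2},\dots$ are disjoint.

\paragraph{The prior}
Give the staircase $\theta=(\tau,k,x)$ the weight
\[
c(\theta)=R^2\lambda^{k+2x}.
\]
By~\eqref{eq:geom}, the staircases with a given $\tau$ have total weight at most
$4R^4$. So all weights add up to at most $4R^4N\le n/2$. Each bidder independently
has type $\theta$ with probability $c(\theta)/n$, and has the zero type with the
remaining probability. Thus $c(\theta)$ is the expected number of bidders of type
$\theta$.

\begin{lemma}\label{lem:opt}
At supply $N$, $\E[\OPT]\ge NR\ell/2$.
\end{lemma}
\begin{proof}
The staircase $(\tau,0,R\ell)$ wants only item $\tau$, values it at $R\ell$, and
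has weight $1$. For each $\tau\in[N]$, a bidder of this type exists with
probability $1-(1-1/n)^n\ge1/2$.
\end{proof}

\paragraph{One bidder at a time}
Fix a BIC mechanism and a bidder. Let $S^\tau(v)$ be the random set that he holds
after period $\tau$ when he bids $v$ and the others are drawn from the prior. Let
$U^\tau(v)$ be the expected truthful utility of type $v$ at supply $\tau$, minus
that of the zero type. Type $v'$ does not gain by bidding $v$, so
\begin{equation}\label{eq:bic}
U^\tau(v')\ge U^\tau(v)+\E\big[v'(S^\tau(v))-v(S^\tau(v))\big].
\end{equation}
In particular $U^\tau$ is monotone, and hence nonnegative. Define
\[
f(\tau,k,x)=U^\tau\big(x\one_{J(\tau,k)}\big),\qquad
\gamma(\tau,k,x)=\max\{0,\ f(\tau,k,x)-f(\tau,k+1,x-1)\}.
\]
Note that $f(\tau,k,0)=0$. The next two lemmas use $\gamma$ to bound consumption
from below and the chance of being served from above.

\begin{lemma}\label{lem:consume}
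Suppose $v$ agrees with the staircase $\theta=(\tau,k,x)$ on the items
$1,\dots,\tau$. Then $S^\tau(v)$ meets the top step $J(\tau,k)$ with probability
at least $\gamma(\theta)$.
\end{lemma}
\begin{proof}
Monotonicity gives $U^\tau(v)\ge f(\tau,k,x)$. Let $v'=(x-1)\one_{J(\tau,k+1)}$.
For every $S\subseteq[\tau]$ we have $v(S)-v'(S)\le\one[S\text{ meets }J(\tau,k)]$.
So~\eqref{eq:bic} gives
\[
f(\tau,k+1,x-1)\ge f(\tau,k,x)-\Pr[S^\tau(v)\text{ meets }J(\tau,k)].\qedhere
\]
\end{proof}

Let $s(\theta)$ be the probability that the bidder has positive value at supply
$N$ when his type is $\theta$. Let $r(\theta)$ be the expected number of items in
$[N]$ that he ever holds.

\begin{lemma}\label{lem:serve}
For every staircase $\theta=(\tau,k,x)$,
\[
s(\theta)\le\frac1R\sum_{j=0}^{x+R-1}\gamma(\tau,\,k+1+j,\,x+R-j).
\]
\end{lemma}
\begin{proof}
Let $v$ be the type $\theta$. If he has positive value at supply $N$, then he holds
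an item of $J(\tau,k+1)$. By~\eqref{eq:model}, he already held it after period
$\tau$. Let $v'=(x+R)\one_{J(\tau,k+1)}$. For every set $S$ we have
$v'(S)-v(S)\ge R\cdot\one[S\text{ meets }J(\tau,k+1)]$. So~\eqref{eq:bic} and
$U^\tau(v)\ge0$ give $f(\tau,k+1,x+R)\ge R\,s(\theta)$. Without the positive
parts in the definition of $\gamma$, the sum in the lemma would telescope to
exactly $f(\tau,k+1,x+R)$.
\end{proof}

Call a staircase \emph{inner} if $\tau\le N-2^{K+1}$ and $k+x\le K_0$.

\begin{lemma}\label{lem:count}
$\displaystyle\sum_{\theta\text{ inner}}c(\theta)s(\theta)
\le\frac{128}{R}\sum_{\theta}c(\theta)r(\theta)$, where the second sum is over all
staircases.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the set of staircases with $\tau\le N-2^{K+1}$ and
$k+x\le K_0+R+1$, and let $\Gamma=\sum_{\theta\in\mathcal M}c(\theta)\gamma(\theta)$.
We compare both sides with $\Gamma$.
\begin{enumerate}
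\item For $\theta\in\mathcal M$ and $0\le d<R$, the extension $\theta^{+d}$ is a
staircase, and $c(\theta^{+d})=\lambda^{3d}c(\theta)\ge c(\theta)/8$. Fix a
staircase $\theta'$. The staircases $\theta$ that have $\theta'$ as an extension
have disjoint top steps. By Lemma~\ref{lem:consume}, $r(\theta')$ is at least the
sum of $\gamma(\theta)$ over them. Hence
\[
\sum_{\theta'}c(\theta')r(\theta')
\ge\sum_{\theta\in\mathcal M}\sum_{d=0}^{R-1}c(\theta^{+d})\gamma(\theta)
\ge\frac{R\,\Gamma}{8}.
\]
\item For an inner $\theta=(\tau,k,x)$ and $0\le j<x+R$, let
$\theta_j=(\tau,k+1+j,x+R-j)$. Then $\theta_j\in\mathcal M$, and
$c(\theta)=\lambda^{j-2R-1}c(\theta_j)\le8\lambda^jc(\theta_j)$. For each $j$, the
map $\theta\mapsto\theta_j$ is injective. By Lemma~\ref{lem:serve}
and~\eqref{eq:geom},
\[
\sum_{\theta\text{ inner}}c(\theta)s(\theta)
\le\frac1R\sum_{j\ge0}8\lambda^j\,\Gamma\le16\,\Gamma.
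\]
\end{enumerate}
The two inequalities give the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Lemma~\ref{lem:count} holds for each bidder, with his own functions $s$ and $r$.
Divide it by $n$ and sum over the bidders. The left side becomes the expected
number of bidders of inner type who have positive value at supply $N$. The sum on
the right becomes the expected number of items handed out, which is at most $N$.
So at most $128N/R$ bidders of inner type are served in expectation.

There are few other staircase bidders. By~\eqref{eq:geom} and
$\lambda^{K_0}=R^{-5}$, the staircases with $k+x>K_0$ have total weight at most
\[
NR^2\sum_{x\ge1}\lambda^x\sum_{k\ge0:\,k+x>K_0}\lambda^{k+x}
\le NR^2\cdot2R\cdot2R\lambda^{K_0}=4N/R.
\]
Those with $\tau>N-2^{K+1}$ have total weight at most $2^{K+1}\cdot4R^4=4N/R$.

Thus at most $136N/R$ bidders have positive value in expectation. Every value is
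at most $K\le8R\ell$, so the expected welfare is at most $1088N\ell$. By
Lemma~\ref{lem:opt}, this is at most $(2176/R)\,\E[\OPT]$, and
$R=\Omega(\log\nu/\log\log\nu)$.
\end{proof}

\begin{remark}
The proof applies~\eqref{eq:bic} to finitely many types of the form
$x\one_{J(\tau,k)}$, all with $x\le K$. If BIC is required only on the support of
the prior, add these types to the support with total probability $1/n$, taken
from the zero type. This adds at most $K$ to the bound on the welfare, so the
conclusion is unchanged.
\end{remark}

\section{Conclusion and Open Questions}

The infinite lower bound of~\cite{DSS} depends on bidders keeping what they are
given. If the seller may destroy earlier allocations, the optimal factor is $\nu$
without randomness and $\Theta(\log\nu/\log\log\nu)$ with it. So under either
reading of free disposal, truthfulness rules out the constant factor that is
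available to algorithms. With cancellations, the optimal order of growth stays
the same if universal truthfulness is weakened to BIC under a known i.i.d.\
prior. We leave three questions open.

\paragraph{Cancelling after the supply ends}
Our seller cancels without knowing whether more items will come. Suppose she may
also cancel after the supply has stopped. Both of our mechanisms still apply, but
the lower bound proofs do not, because an item withheld at one supply could be
delivered at a larger one. What are the optimal factors?

\paragraph{Reselling cancelled items}
If items can be reassigned without limit, the seller can maintain the VCG
allocation and lose nothing. What is the optimal factor if each item may change
hands at most $k$ times?

\paragraph{Larger capacities}
In display advertising, a bidder's value is the sum of his best $c$ items. Posted
prices with trade-ins remain truthful for such bidders. Does
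Lemma~\ref{lem:menu} extend to them, with no dependence on $c$ in the constant?

\begin{thebibliography}{99}

\bibitem{BBR} M.~Babaioff, L.~Blumrosen and A.~Roth.
Auctions with online supply. \emph{Games and Economic Behavior}, 2015.
arXiv:0905.3429.

\bibitem{BHK} M.~Babaioff, J.~D.~Hartline and R.~D.~Kleinberg.
Selling ad campaigns: online algorithms with cancellations. In \emph{EC}, 2009.

\bibitem{CFMP} F.~Constantin, J.~Feldman, S.~Muthukrishnan and M.~P\'al.
An online mechanism for ad slot reservations with cancellations.
In \emph{SODA}, 2009.

\bibitem{DPZ} Y.~Deng, D.~Panigrahi and H.~Zhang.
Online combinatorial auctions. In \emph{SODA}, 2021.

\bibitem{DSS} N.~R.~Devanur, B.~Sivan and V.~Syrgkanis.
Truthful multi-parameter auctions with online supply: an impossible combination.
In \emph{SODA}, 2018. arXiv:1511.03699.

\bibitem{Dob} S.~Dobzinski.
Breaking the logarithmic barrier for truthful combinatorial auctions with
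submodular bidders. In \emph{STOC}, 2016. arXiv:1602.05914.

\bibitem{FHTZ} M.~Fahrbach, Z.~Huang, R.~Tao and M.~Zadimoghaddam.
Edge-weighted online bipartite matching. In \emph{FOCS}, 2020. arXiv:2005.01929.

\bibitem{FH} A.~Farhadi and M.~Hajiaghayi.
A 0.6-competitive algorithm for edge-weighted online bipartite matching with free
disposal. arXiv:2611.06896, 2026.

\bibitem{FKMMP} J.~Feldman, N.~Korula, V.~Mirrokni, S.~Muthukrishnan and M.~P\'al.
Online ad assignment with free disposal. In \emph{WINE}, 2009.

\bibitem{FFLMR} M.~Feldman, F.~Fusco, S.~Leonardi, S.~Mauras and
R.~Reiffenh\"auser.
Truthful matching with online items and offline agents. arXiv:2211.02004, 2022.

\bibitem{HR} J.~D.~Hartline and T.~Roughgarden.
Optimal mechanism design and money burning. In \emph{STOC}, 2008.

\bibitem{KV} A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 2005.

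\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:prices}}\label{app}

Fix the supply $t$. By DSIC, any two bids that give the bidder the same set also
give him the same payment. So he faces a finite menu of sets $S$ with prices
$P(S)$, and he receives a set that maximizes his utility. Subtract a constant so
that the smallest price is $0$. This does not change which sets are optimal, and
it makes his optimal utility nonnegative. Let $\pi_j^t$ be the smallest price of a
set on the menu that contains $j$, or $\infty$ if there is none.
\begin{enumerate}
\item The cheapest set containing $j$ gives utility at least $v_j-\pi_j^t>0$. So
the set $S$ that he receives is nonempty. If $k$ is a best item in $S$, then
\[
v_k-\pi_k^t\ge v_k-P(S)\ge v_j-\pi_j^t,
\]
which forces $k=j$.
\item Every set containing $j$ gives utility at most $z-\pi_j^t<0$.
\item If $\pi_j^j=\infty$, then at supply $j$ the bid $ze_j$ gets value $0$ for
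every $z$. The welfare of the others is bounded while $\OPT\ge z$, so the
approximation factor is infinite. Finally, suppose $\pi_j^t<z<\pi_j^j$. With the
bid $ze_j$, he holds item $j$ after period $t$ by part~1, but not after period $j$
by part~2. This contradicts~\eqref{eq:model}.\qed
\end{enumerate}

\end{document}
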